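# Robust estimation via testing in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of robust estimation on a parametric model of large dimension $d$. We assume that the Hellinger balls of the model are comparable to ellipsoids and that the likelihood of one observation has a concavity property weaker than log-concavity. No smoothness or moment condition is required, and the support may depend on the parameter. We build an estimator from $O(\log n)$ tests, whatever $d$, each computable in polynomial time. Its squared Hellinger loss is at most a constant times $h^2(s,\mathscr F)+(d+k)/n$, where $s$ is the true density, $\mathscr F$ the model and $k$ the number of corrupted observations. The constant does not depend on $d$. When the model is true and regular, the iterates converge to the maximum likelihood estimator. Neither assumption can be dropped: quasi-concave likelihoods may require exponentially many evaluations, and without the geometric assumption the problem is NP-hard.

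## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with unknown density $s$ with respect to a $\sigma$-finite measure $\mu$ on $\mathbb X$. We observe $Y_1,\dots,Y_n$, where $Y_i=X_i$ for all but at most $k$ indices. The number $k$ is unknown, and the corruption may depend on the whole sample. We wish to estimate $s$ with a model $\mathscr F=\{f_\theta,\ \theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ and $d$ may be large.

### 1.1. About estimators based on tests

The loss is the squared Hellinger distance $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2\,d\mu$. The works of Le Cam [22], Birgé [9], Baraud [5] and Baraud, Birgé and Sart [7] led to estimators that satisfy
$$
\mathbb P\Big[h^2(s,f_{\hat\theta})\le C\Big(h^2(s,\mathscr F)+\frac dn+\xi\Big)\Big]\ge 1-e^{-n\xi}\qquad\text{for all }\xi>0 \tag{1}
$$
on models of metric dimension of order $d$, when $k=0$. This one inequality expresses robustness, gives the root-$n$ rate in regular models, and gives the faster rates of irregular ones. Unfortunately, these estimators rely on an exhaustive comparison of the elements of the model or of a net.

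Sart [26] addressed this difficulty under an assumption of the form
$$
\underline R\,|\theta-\theta'|^\alpha\le h^2(f_\theta,f_{\theta'})\le \overline R\,|\theta-\theta'|^\alpha . \tag{2}
$$
When $d=1$, he obtained (1) with $O(\log n)$ tests by shrinking a confidence interval. He also showed that his estimator is very close to the maximum likelihood estimator (m.l.e.) in regular models. When $d\ge2$, he works with the supremum norm, and each step of his procedure covers a face of a rectangle by smaller rectangles. The number of tests is then exponential in $d$.

This leaves open whether a purely metric assumption such as (2) can lead to (1) in polynomial time.

### 1.2. Alternative estimators

Several ways of making estimation via testing practical have been proposed since. Baraud and Chen [8] compute $\rho$-estimators by a heuristic search. Khribch and Alquier [20] study variational approximations of $\rho$-posteriors. Compton and Li [10] give nearly linear time algorithms with Hellinger guarantees for classes of univariate densities.

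Polynomial-time robust estimation in high dimension goes back to Diakonikolas et al. [13] and Lai, Rao and Vempala [21]. Its general-purpose versions [14, 24] apply a robust mean estimator to the gradients of a loss. They need moment assumptions on these gradients and aim at root-$n$ rates. In an irregular model the optimal rate is faster, and the gradient of the log-likelihood may be zero wherever it exists.

The closest result of an irregular nature is that of Awasthi, Balcan and Long [3]. They learn a half-space with an error proportional to the noise level, by localization and soft outlier removal. Their analysis uses the linear structure of that problem and tail bounds for log-concave covariates.

### 1.3. The purposes of this paper

We show that (2), for a Euclidean norm, is enough as soon as $\theta\mapsto f_\theta(x)^{-1/2}$ is convex. This condition holds for every model with a concave log-likelihood, regular or not, and for some models with a multimodal likelihood.

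Our estimator satisfies (1), with $d+k$ in place of $d$ and with $C$ depending only on $\alpha$ and $\overline R/\underline R$. There is no logarithmic factor. It uses $O(\log n)$ tests, as in dimension one, and each test takes polynomial time. More generally, the Euclidean norm may vary with the point and with the scale. To our knowledge, no polynomial-time estimator was known to satisfy (1) with a dimension-free constant under a metric assumption of this kind.

The new ingredient is a test that does not compare two parameters. It is computed at a single parameter and rejects a whole half-space. We also prove that the iterates converge to the m.l.e. in regular models, and that neither of our two assumptions can be removed.

The results are theoretical. The estimator is randomized, the norms must be known, and our numerical constants are too large to be used in practice.

### 1.4. Organization of the paper and notations

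Section 2 presents the procedure and its properties. Section 3 gives examples and Section 4 the lower bounds. The proofs are in Section 5.

We write $h(\theta,\theta')=h(f_\theta,f_{\theta'})$, $h(s,\mathscr F)=\inf_{\theta\in\Theta}h(s,f_\theta)$ and $x_\pm=\max(\pm x,0)$. A Euclidean norm is a norm derived from an inner product. The symbols $\lesssim$ and $\asymp$ hide numerical constants only. All the choices made in the algorithms are assumed to be measurable.

## 2. Models parametrized by a high-dimensional parameter

### 2.1. Assumptions on the model

The set $\Theta$ is compact and convex. The densities $f_\theta$ are defined for $\theta$ in an open convex set $U\supset\Theta$, and $(\theta,x)\mapsto f_\theta(x)$ is finite and measurable.

**Assumption 2.1.** For all $x\in\mathbb X$, the map $\theta\mapsto f_\theta(x)^{-1/2}\in(0,+\infty]$ is convex on $U$.

This holds when $\theta\mapsto\log f_\theta(x)\in[-\infty,+\infty)$ is concave. It also holds for the Cauchy translation model. Examples 1 to 6 of [26] satisfy it, the fourth with parameter $\log\theta$. Example 7 of [26], whose likelihood is unbounded, does not.

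**Assumption 2.2.** There exist $\alpha\in(0,2]$, $K\ge1$ and a positive number $\rho_0\ge\sup_{\theta,\theta'\in\Theta}h^2(\theta,\theta')$ with the following property. For all $\theta\in\Theta$ and $\rho\in(0,\rho_0]$, we are given a Euclidean norm $|\cdot|_{\theta,\rho}$ such that:

(a) if $\theta'\in\Theta$ and $h^2(\theta,\theta')\le\rho$, then $|\theta'-\theta|_{\theta,\rho}\le1$;

(b) the ball $\{\theta':|\theta'-\theta|_{\theta,\rho}\le2\}$ lies in $U$, and any two of its points $\theta',\theta''$ satisfy
$$
K^{-1}\rho\,|\theta'-\theta''|_{\theta,\rho}^2\le h^2(\theta',\theta'')\le K\rho\,|\theta'-\theta''|_{\theta,\rho}^\alpha .
$$

These ellipsoids play the part of the rectangles of [26]. Condition (2), on a large enough ball around $\Theta$, implies Assumption 2.2 with $K=16\overline R/\underline R$; see Proposition 3.1. Like the ratio $\overline R/\underline R$ in [26], the number $K$ may grow with the size of $\Theta$.

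### 2.2. Basic ideas

A *score* of $x$ at $\theta\in U$ is a non-zero pair $(\tau,z)\in\{0,1\}\times\mathbb R^d$ such that
$$
\langle z,\theta'-\theta\rangle\ge \tau\Big(1-\sqrt{f_\theta(x)/f_{\theta'}(x)}\Big)\qquad\text{for all }\theta'\in U\text{ with }f_{\theta'}(x)>0. \tag{3}
$$
Scores exist under Assumption 2.1. Indeed, the set $D_x=\{\theta'\in U: f_{\theta'}(x)>0\}$ is convex, and there are two cases.

- If $\theta$ is interior to $D_x$, take $\tau=1$ and let $z$ be $-f_\theta(x)^{1/2}$ times a subgradient of $\theta\mapsto f_\theta(x)^{-1/2}$. In the differentiable case, $z=\frac12\nabla\log f_\theta(x)$.
- Otherwise, take $\tau=0$ and let $z$ be normal to a hyperplane through $\theta$ that leaves $D_x$ on its positive side. This may be viewed as a gradient of infinite length.

The procedure uses the data only through their scores. We regard $z$ as a linear form, so it can be written in any linear system of coordinates.

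Suppose that $s=f_{\theta_0}$. For $\theta'=\theta_0$, the bracket in (3) has expectation $h^2(\theta_0,\theta)$. The sum of the scores should therefore point from $\theta$ towards $\theta_0$. To make this sum robust, we must shorten the long scores. The Euclidean length is not suitable, because an outlier may be aligned with $\theta-\theta_0$ while the genuine scores are almost orthogonal to it. We use instead a quadratic form $M$ of small trace, chosen so that the shortened scores do not accumulate in any direction.

The difficulty is that $M$ depends on the outliers and might shorten the informative scores. We have no moment condition to exclude this. However, a positive matrix of small trace is the covariance of a short random vector $e$, and $f_{\theta_0+e}$ is close to $f_{\theta_0}$ by Assumption 2.2. Writing (3) at $\theta_0+e$ shows that, with few exceptions, a genuine score that is long for $M$ has a large positive component along $\theta_0-\theta$. It thus remains informative after being shortened.

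### 2.3. Definition of the test

Fix $\sigma\in(0,1]$ and a Euclidean norm $|\cdot|$, and use orthonormal coordinates for this norm. The test at $\theta$ is the vector $T(\theta)$ computed below. It rejects the half-space $\{\theta':\langle T(\theta),\theta'-\theta\rangle\le0\}$.

**Algorithm 1.**

1. Compute a score $(\tau_i,z_i)$ of each $Y_i$ at $\theta$. Set $M=(\sigma^2/d)I_d$.
2. Set $a_i=z_i/(\tau_i+z_i^TMz_i)^{1/2}$ and $N=\sum_{i=1}^n a_i^TMa_i$.
3. Compute the largest eigenvalue $S$ of $\sigma^2\sum_{i=1}^n a_ia_i^T$ and an associated unit eigenvector $u$.
4. If $S\le2N+1$, return $T(\theta)=\sum_{i=1}^n a_i$. Otherwise, replace $M$ by $\big(1-\frac1{5S}\big)M+\frac{\sigma^2}{5S}uu^T$ and go to step 2.

The matrix $M$ remains positive definite with trace $\sigma^2$.

Weights of this kind are related to the bounded-influence weights of classical robust statistics [18], to Tyler's scatter matrix [27] and to Forster's transform [16]. The latter has been used for robust learning in [15, 19]. Algorithm 1 is a Frank–Wolfe method; such methods are studied for Tyler's estimator in [11].

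### 2.4. Estimation procedure

The following numbers depend only on $K$ and $\alpha$:
$$
\begin{gathered}
L=K^{2/\alpha},\qquad \delta=\tfrac12(16K)^{-1/\alpha},\qquad c=\frac{\delta^2}{16K},\qquad \sigma=\frac1{16L}\Big(\frac c{3600K}\Big)^{1/\alpha},\\
r=\Big(\frac{c\sigma^2}{8000K}\Big)^{1/\alpha},\qquad \beta=\frac r{4L},\qquad m=\lfloor\beta^{-2}\rfloor+1 .
\end{gathered} \tag{4}
$$
Let $\rho_j=4^{-j}\rho_0$ and choose any $\theta^{(0)}\in\Theta$. Stage $j\ge0$ builds $\theta^{(j+1)}$ from $\theta^{(j)}$ as follows.

**Algorithm 2.**

1. Equip $\mathbb R^d$ with the norm $|\cdot|=|\cdot|_{\theta^{(j)},\rho_j}$. Set $\Theta_j=\{\theta'\in\Theta:|\theta'-\theta^{(j)}|\le1\}$ and $\theta=\theta^{(j)}$.
2. Repeat $m$ times:
   - draw $\theta^*$ uniformly in the ball with center $\theta$ and radius $\beta$;
   - compute $T=T(\theta^*)$ by Algorithm 1;
   - if $T\ne0$, replace $\theta$ by the projection of $\theta+\beta T/|T|$ onto $\Theta_j$.
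3. Set $\theta^{(j+1)}=\theta$.

Each draw uses fresh randomness, independent of the $X_i$ and $Y_i$. These draws replace the discretization of the model used in [26]. Normalized steps of geometrically decreasing length are classical in convex optimization [17].

The estimator is $\hat\theta=\theta^{(J)}$ for any $J\ge\log_4n$. It requires no knowledge of $k$, of $h(s,\mathscr F)$ or of the confidence level.

### 2.5. A non-asymptotic risk bound

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold. There is a number $C$, depending only on $K$ and $\alpha$, such that for all $\xi>0$, with probability at least $1-e^{-n\xi}$,*
$$
h^2(s,f_{\theta^{(J)}})\le C\Big(h^2(s,\mathscr F)+\frac{d+k}n+\xi+4^{-J}\Big)\qquad\text{for all }J\ge0. \tag{5}
$$
*For fixed $\alpha$, the numbers $C$ and $m$ are bounded by polynomials in $K$.*

In particular, if $s=f_{\theta_0}$ and (2) holds, then $|\hat\theta-\theta_0|$ is at most of order $((d+k)/n)^{1/\alpha}$.

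Even without computational constraints, the order of the bound cannot be improved in general. The term $d/n$ is the minimax risk in the Gaussian translation model. The term $k/n$ is unavoidable in the uniform translation model, where $h^2$ equals the total variation distance.

### 2.6. Connection with the maximum likelihood estimator

Let $l_\theta=\log f_\theta$, and denote its gradient and Hessian in $\theta$ by $\dot l_\theta$ and $\ddot l_\theta$.

**Theorem 2.2.** *Consider a fixed model satisfying Assumptions 2.1 and 2.2, and suppose that:*

*(i) $k=0$ and $s=f_{\theta_0}$, with $\theta_0$ interior to $\Theta$;*

*(ii) on a neighbourhood $\mathcal V$ of $\theta_0$, the map $\theta\mapsto l_\theta(X_1)$ is almost surely finite and of class $C^2$, and $\mathbb E\sup_{\theta\in\mathcal V}\big(|\dot l_\theta(X_1)|^2+\|\ddot l_\theta(X_1)\|\big)<\infty$;*

*(iii) $\dot l_{\theta_0}(X_1)$ is centered, and its covariance $I$ is invertible and equal to $-\mathbb E\,\ddot l_{\theta_0}(X_1)$;*

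*(iv) $8h^2(\theta,\theta')=(1+o(1))(\theta-\theta')^TI(\theta-\theta')$ as $\theta,\theta'\to\theta_0$.*

*Let $\tilde\theta$ be the consistent root of the likelihood equation. With probability tending to one as $n\to\infty$,*
$$
h^2(\theta^{(j)},\tilde\theta)\le\rho_j\ \text{ for all $j$ such that }\rho_j\le1/n,\qquad\text{and}\qquad\lim_{j\to\infty}\theta^{(j)}=\tilde\theta .
$$
*In particular, $\theta^{(J_n)}$ is asymptotically efficient whenever $n4^{-J_n}\to0$.*

When the log-likelihood is concave, $\tilde\theta$ is the m.l.e. In [26], the analogous property requires a thinner net, which weakens the risk bound. Here, additional stages do not affect (5). The $\rho$-estimators also enjoy both properties [6], but with no bound on their computing time.

### 2.7. Numerical complexity

**Proposition 2.1.** *Algorithm 1 stops after at most $20\,n\log d$ updates of $M$.*

With $J=\lceil\log_4n\rceil$, the estimator needs $m\lceil\log_4n\rceil$ tests and at most as many convex projections. This number does not depend on $d$. A test needs $n$ scores and $O\big((n^2d^2+nd^3)\log(2d)\big)$ arithmetic operations, counting $O(d^3)$ for an eigendecomposition.

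## 3. Examples

### 3.1. Models satisfying a Hölder condition

Since the norms may depend on $\rho$, different groups of coordinates may have different exponents, as in [26].

**Proposition 3.1.** *Write $\theta=(\theta_1,\dots,\theta_\nu)\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_\nu}$, and suppose that $\max_l|\theta_l|\le1/2$ on $\Theta$. Suppose that for some $\alpha_1,\dots,\alpha_\nu\in(0,2]$,*
$$
\underline R\max_l|\theta_l-\theta_l'|^{\alpha_l}\le h^2(\theta,\theta')\le\overline R\max_l|\theta_l-\theta_l'|^{\alpha_l}
$$
*on $U=\{\theta:\max_l|\theta_l|<3\sqrt\nu\}$. Then Assumption 2.2 holds with $\alpha=\min_l\alpha_l$ and $K=16\nu\overline R/\underline R$.*

The case $\nu=1$ is (2), up to a translation and a rescaling of the parameter.

**Example 1 (random convex sets).** Let $f_\theta(x)=\mathbb 1\{\theta\in D_x\}$, where the $D_x$ are arbitrary convex sets such that each $f_\theta$ is a density. Then $h^2(\theta,\theta')=\mu\{x:\theta\in D_x,\ \theta'\notin D_x\}$, and only (2) needs to be checked.

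A special case is the binary model with label $\mathbb 1\{\langle\theta,W\rangle\ge Z\}$, where $(W,Z)$ is observed. There, $h^2(s,f_\theta)$ lies between one half of the misclassification probability and that probability. Theorem 2.1 gives the best error over $\Theta$ up to a constant factor, plus a term of order $(d+k)/n$. Nothing is assumed on $(W,Z)$ beyond (2).

**Example 2 (uniform law on an ellipsoid).** For a positive definite $p\times p$ matrix $P$, let $f_P$ be the uniform density on $\{x:x^TPx\le1\}$. The log-likelihood is concave in $P$. The m.l.e. is the smallest centered ellipsoid containing the sample, and one outlier can ruin it. Set $\|A\|^2=\operatorname{tr}(A^2)+(\operatorname{tr}A)^2$. We show in Section 5.5 that
$$
h^2(P,P')\asymp\|P-P'\| \tag{6}
$$
on a ball of numerical radius around the identity. For $\Theta$ a smaller ball and $s=f_P$, the error $\|\hat P-P\|$ is thus at most of order $(p^2+k)/n$, with a numerical constant.

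### 3.2. Translation and regression models

Let $g$ be a log-concave density and $e_1$ a unit vector. Set $H(t)=h^2(g,g(\cdot-te_1))$ and define $b>0$ by $H(b)=1/2$.

**Example 3.** The density $g$ is spherically symmetric on $\mathbb R^d$, and $f_\theta=g(\cdot-\theta)$.

**Example 4.** The density $g$ is defined on $\mathbb R$, and $f_\theta(w,y)=g(y-\langle\theta,w\rangle)$ with respect to $P_W\otimes dy$. The law $P_W$ need not be known. We only assume that for some $\gamma\in(0,1]$ and all unit vectors $u$,
$$
\mathbb E\langle u,W\rangle^2\le1\qquad\text{and}\qquad\mathbb P\big[|\langle u,W\rangle|\ge\gamma\big]\ge\gamma .
$$

**Proposition 3.2.** *If $\Theta$ lies in a ball of radius $b$, Assumption 2.2 holds with $\alpha=1$. One may take $K=41$ in Example 3 and $K=656\gamma^{-6}$ in Example 4.*

The constants therefore do not depend on $g$, which may be Gaussian, uniform or, in Example 4, one-sided. For regression with uniform errors on $[-1,1]$, the error on $\theta$ is at most of order $(d+k)/n$. With Cauchy errors and the same designs, (2) holds on bounded sets with $\alpha=2$. Theorem 2.1 then applies although the likelihood may be multimodal.

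## 4. About the assumptions

Assumption 2.1 implies that the likelihood of one observation is quasi-concave, that is, has convex upper level sets. This weaker property is not sufficient, even for smooth models and an infinite sample.

**Theorem 4.1.** *There are positive numerical constants $\underline R,\overline R,c_0$ such that the following holds for all $d$. Let $\Theta$ be the unit ball of $\mathbb R^d$ and $U$ the open ball of radius $6$. There exist a density $s$ and a collection of models such that:*

*(i) each model contains $s$ and satisfies (2) on $U$ with $\alpha=2$;*

*(ii) the maps $\theta\mapsto f_\theta(x)$ are of class $C^\infty$ and quasi-concave, with values in $[2/5,4/5]$.*

*Consider a randomized procedure that knows $s$ and the collection, and that may ask for the function $f_\theta$ and all its derivatives in $\theta$ at $Q$ adaptively chosen points of $U$. If $Q+1\le\frac12e^{d/1152}$, then on one of these models its output $\hat\theta\in\Theta$ satisfies $h^2(s,f_{\hat\theta})\ge c_0$ with probability at least $1/2$.*

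Thus the exponential cost in [26] cannot be avoided by a method that evaluates the densities and relies only on (2). Conversely, concavity alone is not sufficient either. This is a simple consequence of [1].

**Proposition 4.1.** *Consider the models $f_\theta(j,y)=(2\nu\eta)^{-1}\mathbb 1\{|y-\langle w_j,\theta\rangle|\le\eta\}$ on $\{1,\dots,\nu\}\times\mathbb R$, where $\Theta$ is a centered ball. The radius of $\Theta$, the number $\eta$ and the vectors $w_j$ are rational inputs. Suppose that for some constant $C$ a randomized polynomial-time estimator satisfies $h^2(s,f_{\hat\theta})\le C(h^2(s,\mathscr F)+d/n)$ with probability at least $2/3$, for all these models, all $s$ and all $n$. Then $\mathrm{NP}\subset\mathrm{BPP}$.*

## 5. Proofs

### 5.1. A preliminary result on the test

The next theorem uses only Assumption 2.1.

**Theorem 5.1.** *Let $\sigma\in(0,1]$, $t>0$ and $\vartheta,\theta\in U$. Let $V$ be a symmetric convex body such that $\vartheta+2V\subset U$, and set $\omega=\sup_{v\in2V}h^2(\vartheta,\vartheta+v)$. There is an event $\Omega(\vartheta,\theta)$, determined by $X_1,\dots,X_n$ and of probability at least $1-2e^{-t}$, on which*
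$$
\langle T(\theta),\vartheta-\theta\rangle\ge\frac n4h^2(\vartheta,\theta)-900\,n\omega-\frac{1000}{\sigma^2}\big(nh^2(s,f_\vartheta)+k+d+t\big).
$$
*This holds for every corruption, every choice of scores, and every Euclidean norm used in Algorithm 1 such that $|\vartheta-\theta|\le4$ and $\{v:|v|\le8\sigma\}\subset V$.*

Set $\lambda=\sigma^2/128$ and $\Lambda=33/\sigma^2$. On $\{f_\vartheta>0\}$, define
$$
G=1-\sqrt{f_\theta/f_\vartheta},\qquad \Psi=\max\{G-G^2/4,\,-\Lambda\},\qquad \Delta_v=\min\Big\{1,\big(\sqrt{f_\vartheta/f_{\vartheta+v}}-1\big)_+^2\Big\}.
$$
On $\{f_\vartheta=0\}$, set $\Psi=-\Lambda$ and $\Delta_v=0$. Then $\Psi\in[-\Lambda,3/4]$ and $\Delta_v\in[0,1]$.

The proof rests on three lemmas. The first is deterministic and eliminates the matrix $M$. It represents $M$ by a random vector, a device used for mean estimation in [12].

**Lemma 5.1.** *Under the conditions of Theorem 5.1,*
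$$
\langle T(\theta),\vartheta-\theta\rangle\ge\sum_{i=1}^n\Psi(X_i)-14\sup_{v\in V}\sum_{i=1}^n\Delta_v(X_i)-(\Lambda+15)k-\frac18 .
$$

*Proof.* Let $M=\sum_l\mu_lu_lu_l^T$ be a spectral decomposition of the final matrix of Algorithm 1. Let $e=8\sum_l\zeta_l\sqrt{\mu_l}\,u_l$, where the $\zeta_l$ are independent random signs. Then $|e|=8\sigma$, so $e\in V$. We write $\mathbb E_e$ for the expectation over the signs.

Fix $i$, drop this index, and evaluate all functions at $Y_i$. Set
$$
y=\langle a,\vartheta-\theta\rangle,\qquad q=a^TMa,\qquad w=\tau/(\tau+z^TMz)^{1/2}.
$$
Then $w^2+q=1$, and hence $0\le1-w\le q\le1$. By (3),
$$
\langle a,\theta'-\theta\rangle\ge w\big(1-\sqrt{f_\theta/f_{\theta'}}\big)\qquad\text{whenever }f_{\theta'}>0. \tag{7}
$$
We claim that
$$
y+\lambda y^2-q/4\ge\Psi-14\,\mathbb E_e\Delta_e. \tag{8}
$$
The left-hand side is at least $-1/(4\lambda)-1/4\ge-\Lambda$. It is therefore enough to prove, when $f_\vartheta>0$, that
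$$
y-q/4\ge G-G^2/4-14\,\mathbb E_e\Delta_e. \tag{9}
$$
By (7), $y\ge wG$. If $G\le-1$, then $y\ge G$ and $q\le G^2$, which gives (9).

Suppose now that $-1<G\le1$. Then $y\ge wG\ge G-q$. The variable $\langle a,e\rangle$ is a Rademacher sum with variance $64q$ and fourth moment at most $3(64q)^2$. By symmetry and the Paley–Zygmund inequality, the event $\mathcal E=\{\langle a,e\rangle\le-4\sqrt q\}$ has probability at least $3/32$. There are two cases.

- If $\Delta_e\ge q$ everywhere on $\mathcal E$, then $14\,\mathbb E_e\Delta_e\ge5q/4$, and (9) follows from $y\ge G-q$.
- Otherwise, some outcome in $\mathcal E$ has $\Delta_e<q\le1$. For this outcome, $f_{\vartheta+e}>0$ and $\sqrt{f_\vartheta/f_{\vartheta+e}}<1+\sqrt q$. Applying (7) at $\vartheta+e$ gives
$$
y-4\sqrt q\ge y+\langle a,e\rangle\ge w\big[1-(1-G)(1+\sqrt q)\big]\ge wG-2\sqrt q .
$$
Hence $y\ge G-q+2\sqrt q\ge G+q$, and (9) holds again.

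This proves (8). We now sum it over $i$. We have $\sum_iq_i=N$, and the stopping rule gives
$$
\lambda\sum_iy_i^2\le\frac{16\lambda}{\sigma^2}(2N+1)=\frac N4+\frac18 .
$$
The terms in $N$ cancel, so
$$
\langle T(\theta),\vartheta-\theta\rangle\ge\sum_i\Psi(Y_i)-14\sup_{v\in V}\sum_i\Delta_v(Y_i)-\frac18 .
$$
Replacing one $Y_i$ by $X_i$ changes the right-hand side by at most $\Lambda+15$. ∎

In the next two lemmas, $\varepsilon=h^2(s,f_\vartheta)$, and $\mathbb E_s$, $\mathbb E_\vartheta$ denote the integrals against $s$ and $f_\vartheta$. We shall use
$$
s\le2f_\vartheta+2(\sqrt s-\sqrt{f_\vartheta})^2,\qquad |s-f_\vartheta|\le2\sqrt{f_\vartheta}\,\big|\sqrt s-\sqrt{f_\vartheta}\big|+(\sqrt s-\sqrt{f_\vartheta})^2. \tag{10}
$$

**Lemma 5.2.** *With probability at least $1-e^{-t}$,*
$$
\sum_i\Psi(X_i)\ge\frac n4h^2(\vartheta,\theta)-19\Lambda n\varepsilon-16\Lambda t .
$$

*Proof.* Write $h^2=h^2(\vartheta,\theta)$. We have $\mathbb E_\vartheta G=h^2$ and $\mathbb E_\vartheta G^2\le2h^2$, so $\mathbb E_\vartheta\Psi\ge h^2/2$.

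If $G\ge-4$, then $|\Psi|\le2|G|$. If $G<-4$, then $|\Psi|\le\min(\Lambda,G^2/2)$. In both cases $\Psi^2\le\Lambda G^2/2$, so $\mathbb E_\vartheta\Psi^2\le\Lambda h^2$. By (10) and the Cauchy–Schwarz inequality,
$$
\mathbb E_s\Psi^2\le2\Lambda h^2+4\Lambda^2\varepsilon,\qquad
\mathbb E_s\Psi\ge\frac{h^2}2-2\sqrt{2\Lambda h^2\varepsilon}-2\Lambda\varepsilon\ge\frac{3h^2}8-18\Lambda\varepsilon .
$$
Since $e^u\le1+u+u^2$ for $u\le1$, we get
$$
\log\mathbb E_s\,e^{-\Psi/(16\Lambda)}\le-\frac1{16\Lambda}\Big(\frac{h^2}4-19\Lambda\varepsilon\Big).
$$
Markov's inequality concludes the proof. ∎

The last lemma needs no bracketing or VC assumption. Convexity allows us to replace the supremum by an average, in the spirit of PAC-Bayesian bounds [2].

**Lemma 5.3.** *With probability at least $1-e^{-t}$,*
$$
\sup_{v\in V}\sum_i\Delta_v(X_i)\le2(d+32n\omega+8n\varepsilon+t).
$$

*Proof.* For $u\in[1,+\infty]$, we have $\min(1,u-1)\le2(1-1/u)$. Thus $\mathbb E_\vartheta\Delta_v\le8\omega$ for $v\in2V$, and $\mathbb E_s\Delta_v\le16\omega+4\varepsilon$ by (10).

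Let $Z(v)=\sum_i\Delta_v(X_i)$. As $e^u\le1+2u$ on $[0,1]$, we obtain $\mathbb E\,e^{Z(v)}\le e^{32n\omega+8n\varepsilon}$. Denote the Lebesgue average over a set $A$ by $\operatorname{av}_A$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-t}$,
$$
\operatorname{av}_{2V}e^Z\le e^{32n\omega+8n\varepsilon+t}. \tag{11}
$$

By Assumption 2.1, $v\mapsto\Delta_v(x)$ is a non-decreasing function of a convex function. It is also non-negative, so $Z(v)\le Z(v+u)+Z(v-u)$ for all $u,v\in V$. We average over $u\in V$ and use Jensen's inequality and $v+V\subset2V$:
$$
Z(v)\le2\operatorname{av}_{v+V}Z\le2\log\operatorname{av}_{v+V}e^Z\le2\log\big(2^d\operatorname{av}_{2V}e^Z\big).
$$
The result follows from (11). ∎

*Proof of Theorem 5.1.* Let $\Omega(\vartheta,\theta)$ be the event on which (11) and the inequality of Lemma 5.2 hold. We combine the three lemmas, and use $\Lambda\ge33$ to bound the coefficients of $n\varepsilon$, $k$, $d$ and $t$ by $30\Lambda\le1000/\sigma^2$. The coefficient of $n\omega$ is $896$. ∎

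Note that the indicator of $\Omega(\vartheta,\theta)$ is jointly measurable in $\theta$ and the sample.

### 5.2. Proof of Theorem 2.1

Since $\alpha\le2$, it follows from (4) that
$$
L\ge K,\qquad 16L\sigma\le\frac\delta{240K},\qquad r\le\sigma,\qquad \beta\le\frac\delta{100K^2}. \tag{12}
$$
In stage $j$, we say that a test is *correct for $\vartheta$* if, in the norm of this stage,
$$
|\theta^*-\vartheta|\le\delta\qquad\text{or}\qquad\langle T(\theta^*),\vartheta-\theta^*\rangle>2\beta\,|T(\theta^*)|. \tag{13}
$$

**Lemma 5.4.** *Let $\vartheta\in\Theta$ satisfy $h^2(\theta^{(j)},\vartheta)\le\rho_j$. If all the tests of stage $j$ are correct for $\vartheta$, then $h^2(\theta^{(j+1)},\vartheta)\le\rho_{j+1}/4$.*

*Proof.* By Assumption 2.2(a), $\vartheta\in\Theta_j$. The projections therefore do not increase the distance to $\vartheta$.

Under the second alternative in (13), $\langle T,\vartheta-\theta\rangle>\beta|T|$, so the step decreases $|\theta-\vartheta|^2$ by at least $\beta^2$. This quantity is initially at most $1$, and $m\beta^2>1$. Hence the first alternative occurs at least once.

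Just after its last occurrence, $|\theta-\vartheta|\le\delta+2\beta\le2\delta$, and the remaining steps decrease this distance. Assumption 2.2(b) then gives $h^2(\theta^{(j+1)},\vartheta)\le K\rho_j(2\delta)^\alpha=\rho_j/16$. ∎

The map $\theta\mapsto h(s,f_\theta)$ is continuous on $\Theta$ by Assumption 2.2(b). Let $\theta_0$ be a minimizer, and set
$$
\varepsilon_0=h^2(s,\mathscr F),\quad c'=\frac{c\sigma^2}{2000},\quad C_1=\log\frac{30mL^2}\beta,\quad \rho_*=\frac{4C_1}{c'}\Big(\varepsilon_0+\frac{d+k}n+\xi\Big).
$$
Let $A_j$ be the event $\{h^2(\theta^{(j)},\theta_0)\le\rho_j\}$.

**Lemma 5.5.** *If $\rho_j\ge\rho_*$, the probability that $A_j$ holds and that some test of stage $j$ is not correct for $\theta_0$ is at most $e^{-c'n\rho_j/4}$.*

*Proof.* Write $\rho=\rho_j$. Let $|\cdot|$ be the random norm of stage $j$, and let $|\cdot|_0=|\cdot|_{\theta_0,\rho}$, which is deterministic.

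*Step 1: comparison of the norms.* On $A_j$, we have $|\theta_0-\theta^{(j)}|\le1$. Take $v$ with $\max(|v|,|v|_0)=1$. Assumption 2.2(b) applies to the pair $\theta_0,\theta_0+v$ for both norms, so
$$
K^{-1}\le h^2(\theta_0,\theta_0+v)/\rho\le K\min(|v|,|v|_0)^\alpha .
$$
Therefore, on $A_j$,
$$
L^{-1}|v|_0\le|v|\le L|v|_0\qquad\text{for all }v\in\mathbb R^d. \tag{14}
$$

*Step 2: the draws avoid an exceptional set.* Let $\mathcal N$ be an $r/2$-net of the sphere $\{|v|_0=r\}$, for the norm $|\cdot|_0$, with at most $5^d$ points. We use Theorem 5.1 with
$$
V=\{v:|v|_0\le8L\sigma\},\qquad t=c'n\rho/2,\qquad\vartheta\in\theta_0+\mathcal N .
$$
By (12), $\vartheta+2V$ lies in the $|\cdot|_0$-ball with center $\theta_0$ and radius $2$. Define
$$
\mathcal B=\big\{\theta\in U:\ |\theta-\theta_0|_0\le3L\text{ and }\Omega(\vartheta,\theta)\text{ fails for some }\vartheta\in\theta_0+\mathcal N\big\}.
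$$
This set depends only on $X_1,\dots,X_n$. Normalize the Lebesgue measure so that the unit ball of $|\cdot|_0$ has volume one. By Fubini's theorem, $\mathbb E\operatorname{vol}(\mathcal B)\le2(15L)^de^{-t}$.

Condition on the $X_i$, the $Y_i$ and the past of the algorithm. On $A_j$, the next point $\theta^*$ is uniform on a set of volume at least $(\beta/L)^d$, by (14). Hence the probability that $A_j$ holds and that one of the $m$ points $\theta^*$ falls in $\mathcal B$ is at most
$$
2m(15L^2/\beta)^de^{-t}\le e^{C_1d-c'n\rho/2}\le e^{-c'n\rho/4}.
$$

*Step 3: outside $\mathcal B$, the tests are correct.* Suppose that $A_j$ holds, that $\theta^*\notin\mathcal B$ and that $|\theta^*-\theta_0|>\delta$. Since $|\theta^*-\theta_0|\le3$, (14) shows that $\Omega(\vartheta,\theta^*)$ holds for every $\vartheta\in\theta_0+\mathcal N$.

For such a $\vartheta$, we have $|\vartheta-\theta_0|\le Lr\le\delta/2$. Both $\vartheta$ and $\theta^*$ are thus within distance $2$ of $\theta^{(j)}$, and $\delta/2\le|\vartheta-\theta^*|\le4$. Moreover, $\{|v|\le8\sigma\}\subset V$ by (14). Assumption 2.2(b) and (4) give
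$$
\tfrac14h^2(\vartheta,\theta^*)\ge c\rho,\qquad 900\,\omega\le900K\rho(16L\sigma)^\alpha=\frac{c\rho}4,
$$
$$
\frac{1000}{\sigma^2}h^2(s,f_\vartheta)\le\frac{1000}{\sigma^2}(2\varepsilon_0+2K\rho r^\alpha)=\frac{2000\,\varepsilon_0}{\sigma^2}+\frac{c\rho}4 .
$$
As $\rho\ge\rho_*$, we have $2n\varepsilon_0+k+d<c'n\rho/2$. Theorem 5.1 therefore yields, with $T=T(\theta^*)$,
$$
\langle T,\vartheta-\theta^*\rangle\ge\frac{cn\rho}2-\frac{1000}{\sigma^2}(2n\varepsilon_0+k+d+t)>0 .
$$
Finally, by the definition of $\mathcal N$ and by (14), some $v\in\mathcal N$ satisfies
$$
\langle T,v\rangle\le-\frac r2\sup_{|u|_0\le1}\langle T,u\rangle\le-\frac r{2L}|T|=-2\beta|T| .
$$
Taking $\vartheta=\theta_0+v$ gives $\langle T,\theta_0-\theta^*\rangle>2\beta|T|$. ∎

We now prove the theorem. Let $j_*$ be the first index such that $\rho_{j_*}<\rho_*$. Since $c'n\rho_*/4\ge1+n\xi$,
$$
\sum_{j<j_*}e^{-c'n\rho_j/4}\le\sum_{l\ge0}e^{-4^l(1+n\xi)}\le e^{-n\xi}.
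$$
The event $A_0$ always holds. By Lemmas 5.4 and 5.5 and induction, with probability at least $1-e^{-n\xi}$,
$$
h^2(\theta^{(j)},\theta_0)\le\rho_j/4\qquad\text{for all }1\le j\le j_*. \tag{15}
$$
The tests of later stages may be wrong, but these stages move the estimator very little. Indeed, $\theta^{(j+1)}\in\Theta_j$, so $h^2(\theta^{(j)},\theta^{(j+1)})\le K\rho_j$ for every $j$. For $J\ge j_*$, this gives $h(\theta^{(J)},\theta^{(j_*)})\le2\sqrt{K\rho_*}$. Under (15), we thus have for all $J$,
$$
h(\theta^{(J)},\theta_0)\le(1+2\sqrt K)\sqrt{\rho_*}+\sqrt{\rho_J}.
$$
Assumption 2.2(b) and $h\le1$ imply $\rho_0\le K$. Inequality (5) follows from the triangle inequality. The polynomial dependence on $K$ is clear from (4). ∎

### 5.3. Proof of Theorem 2.2

It is classical that under (i)–(iii), the root $\tilde\theta$ exists with probability tending to one and $\sqrt n(\tilde\theta-\theta_0)$ converges in law to $\mathcal N(0,I^{-1})$. By (iv), $nh^2(\tilde\theta,\theta_0)$ is bounded in probability.

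Fix $\eta>0$. For $A>1$, let $j_0$ be the first index such that $\rho_{j_0}<A/n$. For $n$ large, $j_0\ge1$ and $\rho_{j_0}\ge A/(4n)$. Take $A$ large and apply (15), with $\xi$ chosen so that $\rho_*=A/n$. For all large $n$, with probability at least $1-\eta$, the point $\tilde\theta$ lies in $\Theta$ and both $h^2(\theta^{(j_0)},\theta_0)$ and $h^2(\tilde\theta,\theta_0)$ are at most $\rho_{j_0}/4$. Hence
$$
h^2(\theta^{(j)},\tilde\theta)\le\rho_j \tag{16}
$$
holds for $j=j_0$. We show that (16) propagates to all $j\ge j_0$, outside one event of vanishing probability. By Lemma 5.4, it suffices to prove that under (16) every test of stage $j$ is correct for $\tilde\theta$.

Work in the coordinates of stage $j$, and let $B$ be the ball with center $\theta^{(j)}$ and radius $2$. It contains the unit ball around $\tilde\theta$, and all its points satisfy $h^2(\theta,\theta_0)=O(1/n)$. By (iv), $h(\cdot,\theta_0)$ is bounded below on a small fixed sphere around $\theta_0$. Since $B$ is connected and contains $\tilde\theta$, it lies inside this sphere for $n$ large. By (iv) again, it lies within distance $O(n^{-1/2})$ of $\theta_0$ in the original coordinates, uniformly in $j$.

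We apply (iv) and Assumption 2.2(b) to $\tilde\theta$ and $\tilde\theta+v$, with $|v|=1$. This shows that in the coordinates of the stage, the eigenvalues of $I$ lie in $[4\rho_j/K,16K\rho_j]$. By (ii) and the uniform law of large numbers, $-n^{-1}\sum_i\ddot l_\theta(X_i)$ lies between $I/2$ and $2I$ for all $\theta\in B$.

The only score of $X_i$ at $\theta^*$ is $(1,z_i)$ with $z_i=\dot l_{\theta^*}(X_i)/2$. Let $D=|\tilde\theta-\theta^*|$ and suppose that $D>\delta$. Taylor's formula between $\theta^*$ and $\tilde\theta$ gives
$$
\Big\langle\sum_iz_i,\tilde\theta-\theta^*\Big\rangle\ge\frac{n\rho_jD^2}K,\qquad\Big|\sum_iz_i\Big|\le16Kn\rho_jD .
$$

Let $F_i^2=\sup_{\theta\in\mathcal V}\dot l_\theta(X_i)^TI^{-1}\dot l_\theta(X_i)$, which does not depend on the coordinates. Then $|z_i|^2\le4K\rho_jF_i^2$. Since $\mathbb EF_1^2<\infty$, we have $\max_iF_i=o_{\mathbb P}(\sqrt n)$ and $\sum_iF_i^3=o_{\mathbb P}(n^{3/2})$. As $\rho_j<A/n$, it follows that, uniformly in $j$,
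$$
\Big|T(\theta^*)-\sum_iz_i\Big|\le\sum_i(z_i^TMz_i)|z_i|\le\sum_i|z_i|^3=n\rho_j\,o_{\mathbb P}(1).
$$
With probability tending to one, this is at most $n\rho_j\delta/(2K)$. In that case,
$$
\langle T(\theta^*),\tilde\theta-\theta^*\rangle\ge\frac{n\rho_jD^2}{2K}\qquad\text{and}\qquad|T(\theta^*)|\le17Kn\rho_jD .
$$
Since $\delta/(34K^2)>2\beta$ by (12), the test is correct for $\tilde\theta$.

Thus (16) holds for all $j\ge j_0$, and in particular whenever $\rho_j\le1/n$. As $\eta$ is arbitrary, this proves the first assertion. The iterates stay near $\theta_0$, so (iv) gives $|\theta^{(j)}-\tilde\theta|=O(2^{-j})$ in the original coordinates. The other assertions follow. ∎

### 5.4. Proof of Proposition 2.1

Let $F(M)=\sum_i\log(\tau_i+z_i^TMz_i)$. Every positive matrix with trace $\sigma^2$ is bounded by $d$ times the initial matrix. Hence $F$ can increase by at most $n\log d$ in total.

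An update increases $F$ by $\sum_i\log(1+x_i/(5S))$, where $x_i=\sigma^2\langle a_i,u\rangle^2-a_i^TMa_i\ge-1$. Since $S>2N+1$,
$$
\frac{x_i}{5S}\ge-\frac15,\qquad\sum_ix_i=S-N\ge\frac S2,\qquad\sum_ix_i^2\le S^2+N^2\le\frac{5S^2}4 .
$$
As $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the increase is at least $1/10-1/20=1/20$. ∎

### 5.5. Proofs for Section 3

*Proof of Proposition 3.1.* Take $\rho_0=\overline R$. For $\rho\le\rho_0$, let $\rho'=\min(\rho,\underline R)$, so that $\rho\underline R/\overline R\le\rho'\le\rho$. Set
$$
t_l=(\rho'/\underline R)^{1/\alpha_l}\le1,\qquad|v|_{\theta,\rho}^2=\frac1\nu\sum_l\frac{|v_l|^2}{t_l^2}.
$$
If $\theta,\theta'\in\Theta$ and $h^2(\theta,\theta')\le\rho$, then $|\theta_l-\theta_l'|\le t_l$ for all $l$. This gives (a).

The ball in (b) lies in $U$, because $1/2+2\sqrt\nu<3\sqrt\nu$. If $|v|_{\theta,\rho}=u\le4$, then $u\le\max_l|v_l|/t_l\le\sqrt\nu\,u$. Therefore
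$$
u^2/16\le\max_l(|v_l|/t_l)^{\alpha_l}\le16\nu u^\alpha,
$$
and (b) follows from $\underline R\,t_l^{\alpha_l}=\rho'$. ∎

*Proof of (6).* Let $A=P^{-1/2}(P'-P)P^{-1/2}$. On a small numerical ball around the identity, the Frobenius norms of $A$ and $P'-P$ are comparable. Moreover, $\operatorname{tr}A-\operatorname{tr}(P'-P)=\operatorname{tr}[(P^{-1}-I_p)(P'-P)]$. The Cauchy–Schwarz inequality then gives $\|A\|\asymp\|P'-P\|$, and we may assume that $\|A\|\le1/2$.

Let $a$ be the probability under $f_P$ of falling outside the support of $f_{P'}$, and define $a'$ symmetrically. Then $h^2(P,P')=1-\sqrt{(1-a)(1-a')}\asymp a+a'$. Let $Z=p\,u^TAu$, with $u$ uniform on the unit sphere. In polar coordinates,
$$
a=\mathbb E\big(1-(1+Z/p)^{-p/2}\big)_+\asymp\mathbb E\min(1,Z_+).
$$
Likewise, $a'\ge a''/(1+a'')$, where $a''=\mathbb E\big((1+Z/p)^{-p/2}-1\big)_+\ge\mathbb EZ_-/2$. Now
$$
\mathbb EZ^2=\frac p{p+2}\big(2\operatorname{tr}(A^2)+(\operatorname{tr}A)^2\big)\asymp\|A\|^2 .
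$$
This gives $a\lesssim\|P'-P\|$, and the same holds for $a'$ by symmetry.

For the lower bound, we have $\mathbb EZ^4\le81(\mathbb EZ^2)^2$. This is the standard moment inequality for Gaussian quadratic forms, and it passes to the sphere because the norm and the direction of a Gaussian vector are independent. The Paley–Zygmund inequality yields $a+a'\gtrsim\mathbb E\min(1,|Z|)\gtrsim\|A\|$. ∎

*Proof of Proposition 3.2.* The function $1-H(t)=\int\sqrt{g(x)g(x-te_1)}\,dx$ is even and continuous, equals $1$ only at $0$, and tends to $0$. It is log-concave, since marginals of log-concave functions are log-concave [25]. Thus $H$ increases strictly on $\mathbb R_+$ as long as it is below $1$, and $H(ut)\le2uH(t)$ for $0\le u\le1$ and $0\le t\le b$. The triangle inequality gives $H(ut)\le\lceil u\rceil^2H(t)$ for all $u>0$. Together, these facts imply
$$
u^2H(t)/81\le H(ut)\le10\,uH(t)\qquad\text{for }0<u\le8,\ 0<t\le b. \tag{17}
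$$

In both examples,
$$
\kappa^{-1}H(|\theta-\theta'|)\le h^2(\theta,\theta')\le\kappa H(|\theta-\theta'|).
$$
In Example 3, $\kappa=1$. In Example 4, $h^2(\theta,\theta+tv)=\mathbb EH(t|\langle v,W\rangle|)$ for a unit vector $v$. This is at most $\mathbb E(1+|\langle v,W\rangle|)^2H(t)\le4H(t)$, and at least $\gamma H(\gamma t)\ge\gamma^3H(t)/4$. We may thus take $\kappa=4\gamma^{-3}$.

Let $\rho_0=1$, define $t_\rho\le b$ by $H(t_\rho)=\min(\kappa\rho,1/2)$, and set $|v|_{\theta,\rho}=|v|/(2t_\rho)$. Condition (a) follows from the monotonicity of $H$ if $\kappa\rho<1/2$, and from the bound on the diameter of $\Theta$ otherwise. Since $\rho/2\le H(t_\rho)\le\kappa\rho$, (17) gives (b) with $\alpha=1$ and $K=41\kappa^2$. ∎

### 5.6. Proof of Theorem 4.1

We hide a random direction, as is usual in oracle lower bounds [23]. Let $\mathbb X=\mathbb R^d\times\{+,-\}$, and let $\mu$ be the product of the standard Gaussian measure $\gamma_d$ and the counting measure. Let $\Phi$ be the standard Gaussian distribution function. Let $\chi_+$ be the distribution function of a smooth log-concave density supported on $[1/4,1/2]$, and let $\chi_-=1-\chi_+$.

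For a unit vector $w$, choose an orthogonal matrix $O_+$ that maps $w$ to the first basis vector, and let $O_-=I_d$. The model indexed by $w$ is
$$
f_\theta(u,\pm)=\tfrac25\big(1+g_\theta^\pm(u)\big),\qquad g_\theta^\pm(u)=\chi_\pm(\langle\theta,w\rangle)\,\Phi(\langle O_\pm\theta,u\rangle).
$$
These are densities, because $\int\Phi(\langle v,u\rangle)\,d\gamma_d(u)=1/2$ for all $v$. The functions $\chi_\pm$ and $\Phi$ are log-concave, so $g_\theta^\pm(u)$ is log-concave in $\theta$. This proves (ii).

Next, $h^2(\theta,\theta')\asymp\sum_\pm\|g_\theta^\pm-g_{\theta'}^\pm\|_{L^2(\gamma_d)}^2$. The upper bound in (2) holds because $\chi_\pm$ and $\Phi$ are bounded and Lipschitz.

For the lower bound, choose the sign for which $\chi=\chi_\pm(\langle\theta,w\rangle)\ge1/2$, and let $\chi'=\chi_\pm(\langle\theta',w\rangle)$. Set
$$
\phi(\theta)=\int u\,\Phi(\langle\theta,u\rangle)\,d\gamma_d(u)=\frac\theta{\sqrt{2\pi(1+|\theta|^2)}} .
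$$
Bessel's inequality for the functions $1,u_1,\dots,u_d$ gives
$$
\|g_\theta^\pm-g_{\theta'}^\pm\|_{L^2(\gamma_d)}^2\ge\tfrac14(\chi-\chi')^2+|\chi\phi(\theta)-\chi'\phi(\theta')|^2\gtrsim|\phi(\theta)-\phi(\theta')|^2 .
$$
The last step uses $\chi\ge1/2$ and $|\phi|\le1$. On $U$, the Jacobian of $\phi$ is symmetric with eigenvalues at least $(2\pi)^{-1/2}37^{-3/2}$. Hence (2) holds with numerical constants.

The density $s=f_w$ equals $\frac25(1+\Phi(u_1))$ at $(u,+)$ and $\frac25$ at $(u,-)$. It does not depend on $w$, which completes the proof of (i).

On the open set $\{\theta:\langle\theta,w\rangle<1/4\}$, the formula for $f_\theta$ does not depend on $w$ either. Run the procedure with the answers given by this formula, and draw $w$ uniformly on the sphere, independently of it. Each of the $Q$ queries, and the output, satisfies $\langle\theta,w\rangle\ge1/4$ with probability at most $e^{-d/1152}$. Here we use the bound $e^{-dt^2/2}$ on the measure of the cap $\{w:w_1\ge t\}$ [4], with $t=1/24$.

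With probability at least $1/2$, none of these $Q+1$ events occurs. The run is then the true run on the model indexed by $w$, and $|\hat\theta-w|\ge3/4$. This happens with probability at least $1/2$ for some fixed $w$, and we take $c_0=9\underline R/16$. ∎

### 5.7. Proof of Proposition 4.1

Consider an inconsistent rational system $\langle w_j,\theta\rangle=b_j$, $1\le j\le\nu$. Let $\mathrm{opt}\ge1$ be the least number of equations whose removal makes it consistent. By [1], it is NP-hard to approximate $\mathrm{opt}$ within any constant factor.

By Cramer's rule, we can choose $\eta$ and the radius of $\Theta$ with polynomially many bits so that every subsystem solvable up to errors $2\eta$ has an exact solution in $\Theta$. Let $s(j,y)=(2\nu\eta)^{-1}\mathbb 1\{|y-b_j|\le\eta\}$. Then
$$
h^2(s,f_\theta)=\frac1\nu\sum_{j=1}^\nu\min\Big\{1,\frac{|b_j-\langle w_j,\theta\rangle|}{2\eta}\Big\},\qquad h^2(s,\mathscr F)\le\frac{\mathrm{opt}}\nu .
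$$
Simulate $n=d\nu$ observations from $s$, generating their digits as they are read, and compute $\hat\theta$. Remove the equations whose residual exceeds $2\eta$. The remaining system is consistent. With probability at least $2/3$, the number of removed equations is at most $C(\mathrm{opt}+1)\le2C\,\mathrm{opt}$. ∎
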